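# The Price of Deterministic Policies in Fair Reinforcement Learning with Preferential Treatment

Claude

*Autonomous unpublished manuscript*

**Abstract**

Optimal fair policies in reinforcement learning (RL) are generally stochastic, yet some applications accept only deterministic behavior. We ask how much welfare a deterministic policy with memory must lose, and how this loss depends on the users' entitlements. We determine the worst-case loss up to constant factors, for every vector of importance weights, every discount factor γ and every diameter T. The result covers the generalized Gini welfare function with arbitrary rank weights, and smooth additive welfare functions. With many equal users and the classical Gini weights, the loss has order $(T(1-\gamma))^{1/3}$. Preferential treatment lowers it, and power-law entitlements produce every exponent between 1/3 and 1. For rational γ and almost every reward function, the optimal order is attained using only the augmented state of the ψ-CDQN algorithm.

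## 1 Introduction

An RL agent that serves many users can be fair to them by drawing lots. When this is not allowed, it has to serve them in turn. In a Markov decision process, taking turns is costly, because moving from one behavior to another takes time.

Yu et al. [2023] formulate fair RL with preferential treatment as the maximization of a social welfare function (SWF) ψ in which user $i$ has an importance weight $p_i$. Their algorithm ψ-CDQN learns a deterministic policy that observes past rewards, and ψ-CSDQN learns a stochastic one. They recommend the former when determinism is required, and remark that randomization might improve on it. They do not examine how large the improvement can be, or whether it depends on $p$.

**Contributions** We give a formula for this *price of determinism* that is tight up to constant factors in all parameters simultaneously (Section 4). It depends on $p$ through the total entitlement left outside the $k$ most important users. We construct deterministic policies that attain it, and show how to run them on the state of ψ-CDQN (Section 5). We prove a matching lower bound that holds for any amount of memory (Section 6). Finally, we evaluate the formula for equal, tiered and power-law entitlements (Section 7).

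## 2 Related Work

Memory and randomization are both known to help with multiple objectives [White, 1982; Roijers et al., 2013]. In fair RL, Siddique et al. [2020] observe that deterministic policies can be suboptimal. Siddique et al. [2026] compare stationary, non-stationary and stochastic policies, without bounding the gaps between them. Deterministic policies lose nothing in atomless models [Feinberg and Piunovskiy, 2019]. In finite constrained models, McMahan [2024] approximates the best deterministic policy, whereas we compare that policy with the stochastic optimum.

Replacing a lottery by a schedule is classical in repeated games [Sorin, 1986; Fudenberg and Maskin, 1991], and Dutta [1995] cycles through stationary strategies in stochastic games. Our schedule is Sorin's, applied to blocks of steps. Our last policy uses the steering principle of Blackwell [1956], developed for RL by Mannor and Shimkin [2004].

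The closest rates are those of Cheung [2019], who balances switching costs against a concave objective in undiscounted online learning. The exponents 1/2 (smooth objectives) and 1/3 (non-smooth objectives) appear there as upper bounds. To our knowledge, the matching lower bounds for deterministic policies and the dependence on entitlements and rank weights are new.

Our upper bound needs an approximate Carathéodory theorem. Dadush et al. [2018] and Reis and Rothvoss [2022] derive such theorems from discrepancy theory, the latter with explicit bounds for $\ell_q$ norms. We follow this approach, with the reweighting step of Reis and Rothvoss [2020] and row-dependent tolerances as in Lovett and Meka [2015]. We obtain a bound adapted to each pair of importance and rank weights. Random sign matrices, used in our lower bound, are the standard hard instances in that literature.

## 3 Background

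**Notations** There are $D\ge2$ users. The probability simplex of $\mathbb R^n$ is $\Delta_n$, and $\mathbf 1$ is the all-ones vector. Users are numbered so that $p\in\Delta_D$ satisfies $p_1\ge\dots\ge p_D$, and we set $p_i=0$ for $i>D$. We write $p\{v>t\}=\sum_{i:v_i>t}p_i$, and similarly for other conditions. The *tail* of the entitlements is
$$\tau(x)=\sum_{i>x}p_i\qquad(x\ge0).$$
We write $a\lesssim b$ if $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. The constant $C$ is absolute, except that for an additive SWF it may depend on the function $u$ below.

### 3.1 Sequential Decision-Making

**Multiobjective MDP (MOMDP)** The state set $\mathcal S$ and action set $\mathcal A$ are finite, $|\mathcal A|\ge2$, and rewards satisfy $R(s,a)\in[0,1]^D$. Given an initial distribution and $\gamma\in(0,1)$, put $\varepsilon=1-\gamma$ and
$$J(\pi)=\varepsilon\,\mathbb E_\pi\sum_{t\ge0}\gamma^tR_t\in[0,1]^D .$$
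Policies may depend on the whole history. Let $\Pi_0$ be the set of stationary deterministic policies. The achievable values form the convex hull of $\{J(\sigma):\sigma\in\Pi_0\}$, and each is attained by a stationary stochastic policy [Puterman, 1994, Section 6.9].

**Diameter** As in Yu et al. [2023], the MOMDP is weakly communicating: it has a closed communicating class $\mathcal C$, and the other states are transient under every policy. It has *diameter at most $T$* if, from every state,

1. each state of $\mathcal C$ can be reached in at most $T$ expected steps, and
2. every policy enters $\mathcal C$ in at most $T$ expected steps.

Such a $T$ always exists, and for communicating models this is the usual diameter. To *travel* to $s\in\mathcal C$ means to follow a policy of $\Pi_0$ that minimizes the expected hitting time of $s$. We take $T\ge2$ to be an integer and put
$$\eta=T(1-\gamma).$$

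**CDQN policies** The algorithm ψ-CDQN augments the state $s_t$ with
$$\bar R_t=\frac{\sum_{i<t}\gamma^iR_i}{\sum_{i<t}\gamma^i},\qquad \bar R_0=0 .$$
A *CDQN policy* is a deterministic function of $(s_t,\bar R_t)$.

### 3.2 Fairness

**Generalized Gini SWF** Let $w\in\Delta_D$ have decreasing components. Let $w^*$ linearly interpolate the points $(i/D,\,w_1+\dots+w_i)$ for $0\le i\le D$. The function $\delta(x)=w^*(x)-x$ is concave and vanishes at 0 and 1. Summation by parts puts the SWF of Yu et al. [2023] in the form
$$\mathrm{G^3F}_{p,w}(v)=p\cdot v-I(v),\qquad I(v)=\int_{\mathbb R}\delta(p\{v\le t\})\,dt .$$
The inequality index $I$ is nonnegative, positively homogeneous, and unchanged by adding multiples of $\mathbf 1$. It is subadditive because $\mathrm{G^3F}$ is concave [Yu et al., 2023, Lemma 1]. Splitting the integral at zero gives
$$I(v)=\int_0^\infty\big[\delta(p\{v<-t\})+\delta(1-p\{v>t\})\big]\,dt.\tag{1}$$

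Define $h(x)=\delta(x)+\delta(1-x)$ for $x\le1/2$, and $h(x)=h(1/2)$ for $x\ge1/2$. This function is concave and nondecreasing, with $h(0)=0$. In particular $h(cx)\ge c\,h(x)$ for $c\in[0,1]$. Moreover,
$$\max\{\delta(x),\delta(1-x)\}\le h(x)\qquad(0\le x\le1),\tag{2}$$
$$\delta(x)+\delta(1-x')\ge h(q)/2\qquad(0\le q\le x,x'\le1/2).\tag{3}$$
For (3), concavity gives $\delta(x)\ge\delta(q)(1-x)/(1-q)\ge\delta(q)/2$, and the second term is symmetric.

**Additive SWF** The second family is $\phi_{p,u}(v)=\sum_ip_iu(v_i)$. We assume $u\in C^2[0,1]$, with $u'>0$ and $u''<0$ on $[0,1]$. After rescaling, this includes α-fairness with rewards in a compact interval of positive numbers.

From now on ψ belongs to one of these two families. It is monotone on $[0,1]^D$ and satisfies
$$|\psi(v)-\psi(v')|\lesssim\|v-v'\|_\infty,\qquad \psi(v)-\psi(v-\theta\mathbf 1)\gtrsim\theta\quad(\theta\ge0).\tag{4}$$

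### 3.3 Probabilistic Tools

We use four published results. Here $X$ is a standard Gaussian vector in $\mathbb R^n$, and $\zeta$ is uniform on $\{-1,1\}^n$.

**Fact 1** [Šidák, 1967; Khatri, 1967]. If $K$ is symmetric and convex and $S=\{x:|a\cdot x|\le t\}$, then $\Pr(X\in K\cap S)\ge\Pr(X\in K)\Pr(X\in S)$.

**Fact 2** [Reis and Rothvoss, 2023, Theorem 6]. There is an absolute constant $C_0$ with the following property. Let $K$ be symmetric and convex with $\Pr(X\in K)\ge e^{-n}$, and let $F$ be a subspace of dimension at least $n/2$. Then some $x\in C_0K\cap F\cap[-1,1]^n$ has at least $n/4$ coordinates in $\{-1,1\}$.

**Fact 3** [Montgomery-Smith, 1990]. Let $\mathcal K(b,\lambda)=\inf\{\|b'\|_1+\lambda\|b''\|_2:b'+b''=b\}$. There is an absolute constant $c_0\ge1$ such that $\Pr(b\cdot\zeta>\mathcal K(b,\lambda)/c_0)\ge e^{-c_0\lambda^2}/c_0$ for all $b\ne0$ and $\lambda>0$.

For $0<t\le1$ we have $\mathcal K(b,t\sqrt n)\ge t\|b\|_1$, so
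$$\Pr\big(b\cdot\zeta>t\|b\|_1/c_0\big)\ge e^{-c_0nt^2}/c_0.\tag{5}$$

**Fact 4** (Vapnik's relative deviation bound; see [Anthony and Shawe-Taylor, 1993]). Let $P_m$ be the empirical law of $m\ge n$ independent samples from a law $P$ on $\mathbb R^n$, and let $a>0$. With probability at least $1-4\big(\frac{2em}{n+1}\big)^{n+1}e^{-ma^2/4}$, every open halfspace $H$ satisfies $P_m(H)\ge P(H)-a\sqrt{P(H)}$.

## 4 Problem Statement and Discussions

The *loss* of a policy π is $\max_{\pi'}\psi(J(\pi'))-\psi(J(\pi))$, where $\pi'$ may be stochastic. The *price of determinism* is
$$\Gamma_\psi(T,\gamma)=\sup_{M}\ \inf_{\pi\text{ deterministic}}\ \mathrm{loss}_M(\pi),$$
where $M$ ranges over the MOMDPs of diameter at most $T$. Neither the size of $M$ nor the memory of π is restricted.

For an integer $k\ge1$, put $q_k(t)=e^{-kt^2}\,\tau\big(ke^{kt^2}\big)$ and define the *profile*
$$\Phi(k)=\begin{cases}\displaystyle\int_0^1h(q_k(t))\,dt&\text{if }\psi=\mathrm{G^3F}_{p,w},\\[2mm] \tau(k)/k&\text{if }\psi=\phi_{p,u}.\end{cases}$$
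The profile is nonincreasing and vanishes for $k\ge D$. For $\mathrm{G^3F}$, the range $t\le1/2$ of the integral gives the first inequality in
$$h(\tau(1))/3\le\Phi(1)\le h(\tau(1)).\tag{6}$$

**Theorem 1.** *For all $D$, $p$, $w$, $T$ and γ,*
$$\Gamma_\psi(T,\gamma)\ \asymp\ \mathcal E:=\min_{k\ge1}\big\{(k-1)\,T(1-\gamma)+\Phi(k)\big\}.$$
*The constants are absolute for $\mathrm{G^3F}_{p,w}$, and depend only on $u$ for $\phi_{p,u}$.*

The first term is the cost of alternating between about $k$ behaviors. The second is the cost of having only that many behaviors to mix. They suffice to reproduce the values of the $k$ most important users exactly. A user of rank $i>k$ is left with an error of order $1/\sqrt k$, whose Gaussian tail can be cut off near $\sqrt{\log(i/k)/k}$. The profile measures how much the SWF dislikes these errors.

We prove the upper bound in Section 5 and the lower bound in Section 6.

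## 5 Proposed Policies

### 5.1 Sparse Mixtures

**Lemma 1.** *Let $\mathcal U\subset[0,1]^D$ be finite, and let $y\in\operatorname{conv}\mathcal U$.*

*(a) Some $z\in\mathcal U$ satisfies $\psi(y)-\psi(z)\lesssim\Phi(1)$.*

*(b) For each $k\ge1$, some convex combination $z$ of at most $12k$ points of $\mathcal U$ satisfies $\psi(y)-\psi(z)\lesssim\Phi(k)$.*

*Proof.* (a) For $\mathrm{G^3F}$, choose $z$ with $p\cdot z\ge p\cdot y$, so that $\psi(y)-\psi(z)\le I(z)$. For each $t$, either $\{i:z_i\le t\}$ or its complement omits user 1. By (2) and (6), $I(z)\le h(\tau(1))\le3\Phi(1)$. For $\phi_{p,u}$, choose $z$ with $z_1\ge y_1$. The difference is then at most $\tau(1)(u(1)-u(0))$.

(b) We first define a vector $g$, a seminorm $N$ and a number $B$ such that it suffices to find $z$ with
$$g\cdot z=g\cdot y,\qquad N(z-y)\lesssim B.\tag{7}$$

*The additive case.* Take $g=\nabla\psi(y)$, $N(v)=(\sum_ip_iv_i^2)^{1/2}$ and $B=\sqrt{\Phi(k)}$. Then (7) suffices by Taylor's formula.

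*The Gini case.* Take $g=p$ and $B=\Phi(k)$. Put $q=q_k(1)$, and note that $h(q)\le B$. Let $\tilde h(x)=\min\{h(x),\,xh(q)/q\}$ if $q>0$, and $\tilde h=h$ otherwise. Then $\tilde h$ is concave and nondecreasing, and $h\le\tilde h+B$. Since $q_k(t)\le q\,e^{-k(t^2-1)}$ for $t\ge1$,
$$\int_0^\infty\tilde h(q_k(t))\,dt\le2B.\tag{8}$$
Define $N(v)=\int_0^\infty\tilde h(p\{|v|>t\})\,dt$. This is the Choquet integral of $|v|$ for a monotone submodular set function, hence a seminorm [Lovász, 1983]. If $p\cdot z=p\cdot y$, then (1), (2) and $\|z-y\|_\infty\le1$ give
$$\psi(y)-\psi(z)\le I(z-y)\le2\int_0^1h(p\{|z-y|>t\})\,dt\le2N(z-y)+2B.$$
So (7) suffices here too.

*One round.* Consider a convex combination $\sum_j\alpha_jU_j$ with $m>12k$ positive weights, listed in increasing order. Put $n=\lceil m/2\rceil>6k$. The first $n$ weights are at most $1/n$.

Define $Ax=\sum_{j\le n}x_j\alpha_jU_j$, and let $A'$ be $A$ with the rows $i\le k$ set to zero. Each row has Euclidean norm at most $n^{-1/2}$, so $\Pr(|(A'X)_i|>t)\le e^{-nt^2/2}$. Let
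$$K_0=\Big\{x:\ |(A'x)_i|\le2\sqrt{\log(i/k)/n}\ \text{ for }k<i\le D\Big\}.$$
By Fact 1,
$$\Pr(X\in K_0)\ge\prod_{i=k+1}^\infty\Big(1-\frac{k^2}{i^2}\Big)=\binom{2k}{k}^{-1}\ge4^{-k}.$$

By Fact 1 again, conditioning on $X\in K_0$ does not increase the probability that $|(A'X)_i|>t$. It makes this event impossible unless $i>ke^{nt^2/4}$. Hence
$$\mathbb E\big[p\{|A'X|>t\}\ \big|\ X\in K_0\big]\le e^{-nt^2/2}\,\tau\big(ke^{nt^2/4}\big)\le q_k\Big(t\sqrt{n/(4k)}\Big).$$
In the Gini case, Jensen's inequality and (8) give $\mathbb E[N(A'X)\mid X\in K_0]\le4B\sqrt{k/n}$. The same bound holds in the additive case, where integrating the middle expression against $2t\,dt$ gives $\mathbb E[N(A'X)^2\mid X\in K_0]\le2\tau(k)/n$. By Markov's inequality, the symmetric convex set
$$K=K_0\cap\big\{x:N(A'x)\le8B\sqrt{k/n}\big\}$$
has Gaussian measure at least $4^{-k}/2\ge e^{-n}$.

Let $F$ be the subspace defined by $\sum_{j\le n}\alpha_jx_j=0$, by $g\cdot Ax=0$, and by $(Ax)_i=0$ for $i\le k$. Its codimension is at most $k+2\le n/2$. Take $x$ from Fact 2. After changing its sign if needed, at least $n/8$ of its coordinates equal $-1$.

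Replace $\alpha_j$ by $\alpha_j(1+x_j)$ for $j\le n$. The result is a convex combination of at most $15m/16$ points. It has moved by $Ax=A'x$, which is orthogonal to $g$ and satisfies $N(Ax)\le8C_0B\sqrt{2k/m}$.

*Iteration.* Start from $y$ and repeat until at most $12k$ points remain. The successive values of $m$ decrease geometrically and exceed $12k$. The sum of the factors $\sqrt{k/m}$ is therefore bounded by an absolute constant, which proves (7). □

### 5.2 Block Policies

A *block policy* cuts time into blocks of $L$ steps, and assigns to each block, in advance, a pair $(s,\sigma)\in\mathcal C\times\Pi_0$. In that block it travels to $s$, then follows σ for whatever time remains. Such a policy is deterministic.

**Lemma 2.** *Let $k'=12k$ satisfy $k'\varepsilon\le1$, and put $L=\lfloor1/(k'\varepsilon)\rfloor$. There are a vector $z\in[0,1]^D$ and a block policy of block length $L$ such that*
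$$\max_\pi\psi(J(\pi))-\psi(z)\lesssim\eta+\Phi(k),$$
*and the value of the block policy from any initial state is within $4k'\eta$ of $z$ in the sup norm.*

*Proof.* Put $\beta=\gamma^L$. Since $1/(2k')\le L\varepsilon\le1/k'$, we have $1/(4k')\le1-\beta\le1/k'$. Let $\mathcal U\subset[0,1]^D$ consist of the vectors
$$U(s,\sigma)=\frac{\varepsilon}{1-\beta}\,\mathbb E_\sigma\Big[\sum_{t<L}\gamma^tR_t\ \Big|\ s_0=s\Big],\qquad s\in\mathcal C,\ \sigma\in\Pi_0 .$$

*Choice of $z$.* The value of $\sigma\in\Pi_0$ from $s\in\mathcal C$ is $J_s(\sigma)=(1-\beta)\sum_n\beta^n\,\mathbb E\,U(s_{nL},\sigma)$, which lies in $\operatorname{conv}\mathcal U$. If ν is the entry time into $\mathcal C$, then
$$J(\sigma)-\mathbb E\,J_{s_\nu}(\sigma)=\varepsilon\,\mathbb E\sum_{t<\nu}\gamma^t\big(R_t-J_{s_\nu}(\sigma)\big)$$
has sup norm at most η. By convexity, an optimal value vector is within η of some $y\in\operatorname{conv}\mathcal U$. Lemma 1(b) and (4) give the required vector $z=\sum_{j\le k'}\alpha_jU(s^j,\sigma^j)$.

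*Schedule.* Put $\alpha^{(0)}=\alpha$. Given $\alpha^{(n)}\in\Delta_{k'}$, let $j_n$ index a largest coordinate, which is at least $1/k'\ge1-\beta$. Subtract $1-\beta$ from that coordinate and divide the vector by β, obtaining $\alpha^{(n+1)}\in\Delta_{k'}$. Unrolling this recursion gives $\alpha_j=(1-\beta)\sum_{n:j_n=j}\beta^n$. Assign the pair $(s^{j_n},\sigma^{j_n})$ to block $n$.

*Travel cost.* Consider a block with pair $(s,\sigma)$, and count time from its start. Let $m$ be the minimum of $L$ and the arrival time at $s$, so that $\mathbb E\,m\le T$. Let $R'_0,R'_1,\dots$ be the rewards that σ would collect from the arrival onward if it were never interrupted.

Both $\sum_{t<L}\gamma^tR_t$ and $\sum_{t<L}\gamma^tR'_t$ exceed $\sum_{t<L-m}\gamma^{m+t}R'_t$ by a nonnegative combination of rewards of total weight $\sum_{t<m}\gamma^t\le m$. The expected reward of the block is therefore within $T$ of $(1-\beta)U(s,\sigma)/\varepsilon$. Summing over blocks with weights $\varepsilon\beta^n$ gives an error of at most $\eta/(1-\beta)\le4k'\eta$. □

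*Proof of the upper bound in Theorem 1.* For $k=1$, apply Lemma 1(a) to $\{J(\sigma):\sigma\in\Pi_0\}$. Now let $k\ge2$. If $12k\varepsilon>1$, every policy has loss $\lesssim1\lesssim(k-1)\eta$. Otherwise, Lemma 2 and (4) give a policy with loss $\lesssim(k-1)\eta+\Phi(k)$. □

### 5.3 CDQN Policies

A block policy needs a clock, which ψ-CDQN does not have. Indeed, $\bar R_t$ takes the same value after a history and after that history repeated twice. The next result shows that, generically, this costs only a constant factor.

**Theorem 2.** *Let γ be rational. Suppose that the first components of the vectors $R(s,a)$ are linearly independent over $\mathbb Q$, as holds for almost every $R$. Then some CDQN policy has loss $\lesssim\mathcal E$.*

*Proof.* Policies in $\Pi_0$ are CDQN policies, so only the case of Lemma 2 needs an argument.

*Decoding.* View the history at time $t\ge1$ as a word $H$ of state-action pairs, and let $H^\infty$ be its periodic repetition. Then $\bar R_t=\varepsilon\sum_i\gamma^iR(H^\infty_i)$, which is nonzero. By linear independence, $\bar R_t$ determines the rational number $\sum_{i:H_i^\infty=(s,a)}\gamma^i$ for each pair $(s,a)$.

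A periodic 0/1 sequence is determined by its discounted sum. Otherwise, taking a difference over a common period would give a nonzero polynomial with coefficients in $\{-1,0,1\}$ and a rational root in $(0,1)$.

Hence $\bar R_t$ determines $H^\infty$, and thus the shortest word $\rho(H)$ of which $H$ is a power. For any deterministic π, the rule $\hat\pi(H,s)=\pi(\rho(H),s)$ is therefore a CDQN policy, where ρ fixes the empty word.

*A preamble.* Name two actions 0 and 1, and define π as follows. Play 0 until a state $s^*\in\mathcal C$ is reached. At the first nine visits to $s^*$, play the letters of the marker
$$0\,1\,1\,0\,1\,0\,1\,1\,1,$$
traveling back to $s^*$ between them. Then start the block policy of Lemma 2. The length ν of this preamble satisfies $\mathbb E\nu\le9(T+1)\le14T$. So $J(\pi)$ is within $(4k'+14)\eta$ of $z$.

*Agreement.* We claim that π and $\hat\pi$ agree along every trajectory of π with $\nu\le L$.

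Suppose first that $s_0\notin\mathcal C$. Since $\mathcal C$ is closed, a history $H$ with $\rho(H)\ne H$ contains no state of $\mathcal C$. Both policies then play 0.

Suppose next that $s_0=s^*$. It suffices to show that no history is a square $WW$.

- If $|W|<\nu$, then $W$ contains $j$ visits to $s^*$, with $1\le j\le8$. Letters $i$ and $j+i$ of the marker must then agree for all $1\le i\le\min(j,9-j)$. This fails at $i=3$ for $j=3$, at $i=4$ for $j=5$, and at $i=1$ for every other $j$.
- If $|W|\ge\nu$, the preamble is repeated in a window of at most $L$ steps of the block policy. This window meets at most two blocks, so it is governed by at most four successive policies of $\Pi_0$. The action at $s^*$ thus changes at most three times, whereas the marker changes five times.

This proves the claim. It follows that $\|J(\hat\pi)-J(\pi)\|_\infty\le\Pr(\nu>L)\le14T/L\le28k'\eta$, and (4) concludes. □

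The policy of Theorem 2 reads $\bar R_t$ with unlimited precision. We now give a simpler policy that needs no assumption on γ or $R$. Its rate does not adapt to $p$, but it controls the realized return. Write $\langle v,v'\rangle=\sum_ip_iv_iv'_i$ and $\|v\|=\langle v,v\rangle^{1/2}$.

**Theorem 3.** *For every achievable value $y$, there is a CDQN policy, defined in each state by finitely many linear inequalities on $\bar R_t$, such that*
$$\Big(\mathbb E\,\Big\|\varepsilon\sum_t\gamma^tR_t-y\Big\|^2\Big)^{1/2}\le27\,\eta^{1/3}.$$

*Proof.* We may assume $\eta\le1$. Put $\kappa=\eta^{1/3}/T\in[\varepsilon,1/2]$. For $d\in\mathbb R^D$, let $V_d$ and $Q_d$ be the optimal unnormalized value functions for the scalar reward $r_d=\langle d,R-y\rangle$ and the discount factor $1-\kappa$. They are piecewise linear and positively homogeneous in $d$. The policy plays the first action that maximizes $Q_{y-\bar R_t}(s_t,\cdot)$.

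*One step.* We have $|r_d|\le\|d\|$ and $|V_d|\le\|d\|/\kappa$. The two conditions in the definition of the diameter then give $|V_d(s)-\max_{\mathcal C}V_d|\le2T\|d\|$ for all $s$. Thus $W_d=V_d-\min V_d$ takes values in $[0,4T\|d\|]$. It is also $(2/\kappa)$-Lipschitz in $d$.

With $c_d=\kappa\min V_d$, the Bellman equation reads
$$r_d(s,a)\le c_d+W_d(s)-(1-\kappa)\,\mathbb E\,W_d(s'),$$
with equality for greedy actions. Sum this inequality with weights $\varepsilon\gamma^t$ along a policy of value $y$. The left side has mean zero, so $0\le c_d+4(\varepsilon+\kappa)T\|d\|$. Greedy actions therefore satisfy
$$r_d(s,a)\ge W_d(s)-\mathbb E\,W_d(s')-8\kappa T\|d\|.\tag{9}$$

*The deficit.* Let $d_t=\sum_{i<t}\gamma^i(y-R_i)$. It is a nonnegative multiple of $y-\bar R_t$, so our policy is greedy for $d_t$. Put $Z=\sup_t(\mathbb E\|d_t\|^2)^{1/2}\le1/\varepsilon$ and $\omega_t=\mathbb E\,W_{d_t}(s_t)\in[0,4TZ]$. Expanding the square, and using (9) and the Lipschitz bound, gives
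$$\mathbb E\|d_{t+1}\|^2\le\mathbb E\|d_t\|^2+2\gamma^t(\omega_{t+1}-\omega_t)+16\kappa TZ\gamma^t+5\gamma^{2t}/\kappa .$$
Summation by parts bounds $\sum_{t<n}\gamma^t(\omega_{t+1}-\omega_t)$ by $4TZ$. Hence $Z^2\le8TZ+16\kappa TZ/\varepsilon+5/(\kappa\varepsilon)$, and
$$\varepsilon Z\le8\eta+16\kappa T+\sqrt{5\varepsilon/\kappa}\le27\eta^{1/3}.$$
Finally, $\varepsilon d_t$ converges boundedly to $y-\varepsilon\sum_t\gamma^tR_t$. □

The slope of $w^*$ is at most $Dw_1$, so $\mathrm{G^3F}$ is $Dw_1$-Lipschitz for $\|\cdot\|$. With an optimal target $y$, this policy therefore loses at most $27Dw_1\eta^{1/3}$.

## 6 Hard Instances

We look for $n$ behaviors that are fair only when mixed almost evenly. Let $n$ be even. Call vectors $r_1,\dots,r_n\in[1/2,1]^D$ a *family of gap $\lambda$* if their mean is $\frac34\mathbf 1$ and the difference
$$\psi\big(\tfrac34\mathbf 1\big)-\psi\Big(\sum_j\alpha_jr_j\Big)$$
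is nonnegative for all $\alpha\in\Delta_n$, and at least λ whenever $\|\alpha-\frac1n\mathbf 1\|_1\ge\frac12$.

**Lemma 3.** *If a family of $n$ vectors has gap λ, then $\Gamma_\psi(T,\gamma)\gtrsim\min\{\lambda,n\eta\}$.*

*Proof.* The MOMDP is deterministic and starts at a hub. There, action $j$ yields $r_j$ and leads to site $j$. At site $j$, one action yields $r_j$ and stays. Every other action starts a trip to the hub that lasts $T-1$ steps and yields zero reward. All trips use the same corridor of $T-2$ states, so the diameter is at most $T$. Choosing a uniformly random site and staying there has value $\frac34\mathbf 1$.

A deterministic policy π generates a single trajectory. Label each step by the site most recently chosen at the hub, and give step $t$ the weight $\varepsilon\gamma^t$. Let $\alpha_j$ be the total weight of label $j$, and θ the total weight of the trips. Then
$$J(\pi)\le\sum_j\alpha_jr_j-\frac\theta2\,\mathbf 1 .$$
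Let $t_1\le\infty$ be the time of the $(n/2)$-th return to the hub.

If $\gamma^{t_1}\le1/4$, at most $n/2$ labels together carry weight at least $3/4$. Then $\|\alpha-\frac1n\mathbf 1\|_1\ge\frac12$, and the loss is at least λ.

Otherwise $\theta\ge\frac n2(T-1)\frac\varepsilon4\ge n\eta/16$, and the loss is $\gtrsim n\eta$ by (4). □

**Lemma 4.** *(a) There is a family of two vectors with gap $\gtrsim\Phi(1)$.*

*(b) There is an absolute integer $C_1$ such that, for every even $n\ge2$, some family of $n$ vectors has gap $\gtrsim\Phi(C_1n)$.*

*Proof.* Since $p$ is sorted, the total weight $q$ of the even-numbered users satisfies $\tau(1)/2\le q\le1/2$. Write $\operatorname{Var}(v)=\sum_ip_i(v_i-p\cdot v)^2$. If $v\in[0,1]^D$ and $p\cdot v=3/4$, then
$$\psi(\tfrac34\mathbf 1)-\psi(v)=I(v)\ \text{ for }\mathrm{G^3F},\qquad\psi(\tfrac34\mathbf 1)-\psi(v)\gtrsim\operatorname{Var}(v)\ \text{ for }\phi_{p,u}.\tag{10}$$

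(a) Let χ be the indicator vector of the even users. For $c\in[0,1]$, put $f=\chi-c\mathbf 1$, $r_1=(3\cdot\mathbf 1+f)/4$ and $r_2=(3\cdot\mathbf 1-f)/4$.

For $\mathrm{G^3F}$, take $c=(\psi(\chi)-\psi(-\chi))/2$. Then $\psi(f)=\psi(-f)=-h(q)/2$. The difference in the definition of the gap equals $|\alpha_1-\alpha_2|\,h(q)/8$, and $h(q)\ge\Phi(1)/2$ by (6).

For $\phi_{p,u}$, take $c=q$ and apply (10), noting that $\operatorname{Var}(f)=q(1-q)\ge\tau(1)/4$.

(b) *A sequence of sign vectors.* Let $P$ be the uniform law on $\{-1,1\}^n$, and draw $\zeta_1,\zeta_2,\dots$ independently from it. Apply Fact 4 to the first $m$ samples with $a=\frac12(n/m)^{1/4}$. If $C_2\ge1$ is a large enough absolute constant and $m\ge C_2n$, the failure probability is at most
$$4(2em/n)^{2n}e^{-\sqrt{nm}/16}\le e^{-\sqrt{nm}/32},$$
and these bounds sum to less than 1 over $m\ge C_2n$.

We can therefore fix one sequence with the following property. Whenever an open halfspace $H$ has $P(H)\ge x>0$ and $m\ge m_0:=\lceil C_2n/x^2\rceil$, at least $xm/2$ of $\zeta_1,\dots,\zeta_m$ lie in $H$. Summation by parts then gives
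$$\sum_{i:\zeta_i\in H}p_{2i}\ \ge\ \frac x2\sum_{m\ge m_0}m\,(p_{2m}-p_{2m+2})\ \ge\ \frac x2\sum_{m\ge m_0}p_{2m}\ \ge\ \frac x4\,\tau(2m_0).\tag{11}$$

*The family.* Let Ξ be the $D\times n$ matrix whose odd rows are zero and whose row $2i$ is $\zeta_i$ minus the mean of its entries. With $\xi_j$ its $j$-th column, put
$$r_j=\tfrac34\mathbf 1+\tfrac1{16}\big(\xi_j-(p\cdot\xi_j)\mathbf 1\big).$$
These vectors lie in $[1/2,1]^D$, have mean $\frac34\mathbf 1$, and satisfy $p\cdot r_j=3/4$. By (10), it remains to bound $I(v)$ and $\operatorname{Var}(v)$ from below for $v=\Xi\alpha$, when $b=\alpha-\frac1n\mathbf 1$ has $\|b\|_1\ge\frac12$.

*The gap.* We have $v_{2i}=b\cdot\zeta_i$, and $v$ vanishes on odd users. For $t\in(0,1]$, apply (5) to $b$ and to $-b$, and then (11) with $x=e^{-c_0nt^2}/c_0$. Put $k=\lceil4C_2c_0^2\rceil n$, so that $2m_0\le ke^{kt^2}$. We obtain
$$\frac{q_k(t)}{4c_0}\ \le\ p\Big\{v>\frac t{2c_0}\Big\},\ \ p\Big\{v<-\frac t{2c_0}\Big\}\ \le\ \frac12 .\tag{12}$$
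For $\mathrm{G^3F}$, equations (1), (3) and (12) give $I(v)\ge\Phi(k)/(16c_0^2)$.

For $\phi_{p,u}$, the support of $v$ has weight at most $1/2$, so $\operatorname{Var}(v)\ge\frac12\sum_ip_iv_i^2$ by Cauchy–Schwarz. Taking $t=k^{-1/2}$ in (12) gives $\operatorname{Var}(v)\gtrsim\tau(3k)/k\ge\Phi(3k)$.

In both cases, $C_1=3\lceil4C_2c_0^2\rceil$ has the required property. □

*Proof of the lower bound in Theorem 1.* Suppose that $\mathcal E\le4C_1\eta$. Since also $\mathcal E\le\Phi(1)$, Lemmas 3 and 4(a) give $\Gamma_\psi\gtrsim\min\{\Phi(1),\eta\}\gtrsim\mathcal E$.

Otherwise, put $n=2\lfloor\mathcal E/(4C_1\eta)\rfloor\ge2$, so that $\mathcal E/4\le C_1n\eta\le\mathcal E/2$. The definition of $\mathcal E$ forces $\Phi(C_1n)\ge\mathcal E/2$. Lemmas 3 and 4(b) then give $\Gamma_\psi\gtrsim\mathcal E$. □

Changing the rewards by at most $x$ changes every value by at most $x$. The lower bound thus also holds among the reward functions of Theorem 2. On those instances, the worst-case gap between the policy classes of ψ-CSDQN and ψ-CDQN has order exactly $\mathcal E$.

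## 7 Consequences

Throughout this section, $\eta\le1$.

**Does preferential treatment make determinism more expensive?** It does not. If $p$ majorizes $p'$, its tail is pointwise no larger, and hence neither is $\mathcal E$. Up to the constants of Theorem 1, equal entitlements are the worst case for every $w$ and every $u$.

**Which rates occur?** Consider the classical Gini weights $w_i=(2(D-i)+1)/D^2$. Here δ interpolates $x(1-x)$, so $4x/9\le h(x)\le2x$ on $[0,1]$. This gives $\tau(3k)/\sqrt k\lesssim\Phi(k)\lesssim\tau(k)/\sqrt k$. Using (6) for $k=1$, Theorem 1 becomes
$$\Gamma_\psi\asymp\min_{k\ge1}\big\{(k-1)\eta+\tau(k)/\sqrt k\big\}.$$

Balancing the two terms gives the orders below. For power laws we use $\tau(k)\asymp k^{1-a}$ for $k\le D/2$, and the constants also depend on $a$. In the last row, $m\ge2$ premium users share the weight $1-\mu$ equally, the others share μ equally, and $D\ge2/\eta$.

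| Entitlements | Classical Gini weights | Additive SWF |
|---|---|---|
| Equal | $\min\{D\eta,\ \eta^{1/3}\}$ | $\min\{D\eta,\ \eta^{1/2}\}$ |
| $p_i\propto i^{-a}$, $a>1$ | $\min\{D\eta,\ \eta^{(2a-1)/(2a+1)}\}$ | $\min\{D\eta,\ \eta^{a/(a+1)}\}$ |
| $p_i\propto2^{-i}$ | $\eta\min\{D,\log(2/\eta)\}$ | $\eta\min\{D,\log(2/\eta)\}$ |
| Two tiers | $\min\{\eta^{1/3},\ m\eta+\mu^{2/3}\eta^{1/3}\}$ | $\min\{\eta^{1/2},\ m\eta+\mu^{1/2}\eta^{1/2}\}$ |

On a fixed instance the price is thus $O(1-\gamma)$, but this rate is not uniform in the number of users. Since $Dw_1<2$ for the classical weights, the policy of Theorem 3 has the optimal order when there are at least $\eta^{-2/3}$ equal users.

**Can the number of users make determinism prohibitive?** It can, if the rank weights decrease quickly. Take equal users and $w_i\propto2^{-i}$, as in the experiments of Siddique et al. [2020]. Then $h(1/D)=w_1-w_D\ge1/4$, so $h(x)\asymp\min\{1,Dx\}$. For $k\le D/4$ this gives
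$$\Phi(k)\asymp\min\Big\{1,\sqrt{\log(D/k)/k}\Big\}.$$
For any fixed $T$ and γ, the price therefore exceeds an absolute positive constant once $D$ is large enough.

## 8 Conclusion

We determined the order of the welfare that deterministic policies lose in fair RL with preferential treatment. It results from a trade-off between the time spent changing behavior and the entitlement of the users who cannot be served exactly.

Our results concern what a policy class can achieve in the worst case over environments. They do not show that ψ-CDQN learns these policies, and a particular environment may have a much smaller gap. It remains open whether a policy as simple as that of Theorem 3 can attain the order $\mathcal E$ for all entitlements and all reward functions.
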